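\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kronecker Johnson--Lindenstrauss Transforms via Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kronecker fast Johnson--Lindenstrauss transform (KFJLT) is a random embedding designed for tensor data. Jin, Kolda and Ward proved that the KFJLT of degree $d$ preserves the squared norms of $p$ points in $\R^N$ within a factor $1\pm\eps$ using about $\eps^{-2}\log^{2d-1}(p)\log N$ rows. We give a short, self-contained proof of their theorem for all $d\ge1$. The $q$-th moment of the distortion is a polynomial of degree $q$ in the squared weights of the slices of the input, so the polarization identity bounds it by its values on inputs with at most $q$ nonzero slices. Doing this once in each mode leaves only $q^d$-sparse vectors, for which the restricted isometry property is the required bound. The only probabilistic inequality applied to the random signs is Markov's. The same proof gives the optimal dependence $\log^d p$ of Bamberger, Krahmer and Ward.
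\end{abstract}

\section{Introduction}
Many computations on high-dimensional data depend only on Euclidean lengths. By the Johnson--Lindenstrauss (JL) lemma \cite{JL84}, a random linear map into $O(\eps^{-2}\log p)$ dimensions preserves the lengths of $p$ given vectors up to relative error $\eps$. Fast JL transforms \cite{AC06} build such a map from random signs and the Fourier transform. For tensor data it is cheaper still to use a Kronecker product of short sign vectors. The resulting signs are highly dependent, which has been the main obstacle in the analysis. We show that their symmetry is all that a proof needs.

\subsection{Review of the KFJLT}
Let $N=n_1\cdots n_d$. The KFJLT of degree $d$, proposed in \cite{BBK18}, is
\begin{equation}\label{eq:kfjlt}
\Phi=\sqrt{\frac Nm}\;S\bigotimes_{k=d}^{1}\bigl(F_kD_{\xi_k}\bigr)\in\CC^{m\times N}.
\end{equation}
The $m$ rows of $S$ are drawn independently and uniformly from the rows of the $N\times N$ identity matrix, $F_k$ is the unitary discrete Fourier transform of size $n_k$, and $D_{\xi_k}$ is the diagonal matrix of a uniformly random vector $\xi_k\in\{-1,1\}^{n_k}$. The objects $S,\xi_1,\dots,\xi_d$ are independent. Jin, Kolda and Ward \cite{JKW21} showed that $\Phi$ embeds any finite set of vectors, whether or not they are Kronecker products. Their result is Theorem~\ref{thm:main} below.

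\subsection{Our contribution: a proof by polarization}
Fix $S$, and regard the moment over the signs
\[
f(x)=\E\bigl(\|\Phi x\|_2^2-\|x\|_2^2\bigr)^q
\]
as a polynomial in the input $x$. Suppose first that $d=1$. Because the signs are symmetric, $f$ is a form of degree $q$ in the variables $x_i^2$. On the unit sphere these variables sum to one, so $f(x)$ is a weighted average of the symmetric coefficients of the form. Each coefficient involves at most $q$ variables, and inclusion--exclusion recovers it from values of $f$ at $q$-sparse vectors. Thus $f$ is small everywhere once it is small on sparse vectors. For general $d$ we repeat this step $d$ times, with slices in place of coordinates.

This argument, given in full in Section~\ref{sec:moment}, replaces the whole concentration analysis of the signs. It uses no Hanson--Wright or Khintchine inequality, no decoupling, no sorting of coordinates and no matrix norm estimates. It treats $d=1$ and $d\ge2$ alike, and it applies directly to complex matrices.

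\subsection{Related work}
Krahmer and Ward \cite{KW11} proved that independent column signs turn a matrix with the restricted isometry property (RIP) into a JL embedding. They sort the input into blocks, bound the norms of the resulting pieces of a quadratic form, and apply the Hoeffding and Hanson--Wright inequalities. Jin, Kolda and Ward \cite{JKW21} quote this result for $d=1$. For $d\ge2$ they extend its norm estimates to asymmetric forms and apply Hanson--Wright again in each mode.

The closest work is by Bamberger, Krahmer and Ward \cite{BKW22}, who lowered the exponent $2d-1$ to $d$ and showed that $d$ is optimal in general. They split the input into $2^d$ parts, decouple a chaos of order $2d$, and estimate the partition norms in Lata{\l}a's moment inequality. Up to constants, Theorem~\ref{thm:signs} below is their Theorem~2.3, and its case $d=1$ is the theorem of \cite{KW11}. Our contribution is the proof.

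Ahle and Knudsen \cite{AK19} and Ahle et al.~\cite{AKK20} analyze the Hadamard version of \eqref{eq:kfjlt} by combining a tensor Khintchine inequality with a moment inequality for independent sums. This is the shortest earlier argument we know. It gives the exponent $d+1$, so it does not reach Theorem~\ref{thm:main} for $d=1$, where \cite{KW11} and an RIP estimate are still needed. It also relies on the random choice of rows, and so does not cover general RIP matrices. Malik and Becker \cite{MB20} use coherence and sampling to treat inputs that are Kronecker products.

The polarization identity is classical \cite{MO34}. Controlling a form on the simplex by its values on a grid is also a known technique in polynomial optimization; see de Klerk, Laurent and Parrilo \cite{KLP06}. We know of no earlier use of these ideas to pass from the RIP to JL embeddings.

\subsection{Organization of the paper}
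Section~\ref{sec:main} states the theorem. Section~\ref{sec:dimension} deduces it from a moment bound, which is proved in Section~\ref{sec:moment}. Section~\ref{sec:discussion} discusses two variants. Like \cite{KW11,JKW21,BKW22}, we use the RIP of subsampled Fourier matrices. Those papers quote it; we include a proof in Appendix~\ref{app:rip}, so that the theorem rests only on the inequalities of Markov and Hoeffding.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$, and $\log$ is the natural logarithm. The $i$-th standard basis vector is $e_i$, and $D_x$ is the diagonal matrix with diagonal $x$. A vector with no more than $T$ nonzero entries is called $T$-sparse. For $b\ge0$, the relation $a=(1\pm\eps)b$ means $|a-b|\le\eps b$.

\section{Main result for the KFJLT}\label{sec:main}
We prove the following result, which is Theorem~2.1 of \cite{JKW21} with its error term $2^{-\Omega(\log N)}$ made explicit as $1/N$.

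\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $d\ge1$, $N=n_1\cdots n_d$ and $\eps,\eta\in(0,1)$, and let $\sE\subset\R^N$ consist of $p\ge N$ points. If
\begin{equation}\label{eq:m}
m\ \ge\ C\,\eps^{-2}\,\log^{2d-1}\Bigl(\frac{dp}{\eta}\Bigr)\,
\log^4\Bigl(\frac{\log^d(dp/\eta)}{\eps}\Bigr)\,\log N,
\end{equation}
then the matrix \eqref{eq:kfjlt} satisfies
\begin{equation}\label{eq:conclusion}
\Pr\Bigl(\|\Phi x\|_2^2=(1\pm\eps)\|x\|_2^2\ \text{ for all }x\in\sE\Bigr)\ \ge\ 1-\eta-\frac1N .
\end{equation}
\end{theorem}

\begin{remark}
The proof first obtains \eqref{eq:conclusion} under the weaker condition \eqref{eq:sharp}, which has exponent $d$ in place of $2d-1$ and does not require $p\ge N$. The constant $C$ is independent of $d$; we have not tried to make it small.
\end{remark}

\subsection{Preliminaries}
By the mixed-product rule for Kronecker products,
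\begin{equation}\label{eq:factor}
\Phi=\Psi D_\zeta,\qquad \Psi=\sqrt{N/m}\;SU,\qquad
U=\bigotimes_{k=d}^1F_k,\qquad \zeta=\bigotimes_{k=d}^1\xi_k .
\end{equation}
The matrix $U$ is unitary and its entries have modulus $1/\sqrt N$.

We index the coordinates of $\R^N$ by tuples $(i_1,\dots,i_d)\in[n_1]\times\dots\times[n_d]$, so that $\zeta(i_1,\dots,i_d)=\xi_1(i_1)\cdots\xi_d(i_d)$. The $i$-th \emph{slice of $x$ in mode $k$} is the vector in $\R^N$ that agrees with $x$ where $i_k=i$ and vanishes elsewhere. The slices in one mode have disjoint supports and sum to $x$.

\section{Bounding the embedding dimension in Theorem~\ref{thm:main}}\label{sec:dimension}

\subsection{Background review}
\begin{definition}
A matrix $\Psi\in\CC^{m\times N}$ has the $(T,\delta)$-RIP if $\|\Psi x\|_2^2=(1\pm\delta)\|x\|_2^2$ for every $T$-sparse $x\in\R^N$.
\end{definition}

Estimates of the following kind are standard \cite{RV08,CGV13,HR16}. This version is proved in Appendix~\ref{app:rip}.

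\begin{proposition}\label{prop:rip}
Let $N\ge2$, $T\ge1$ and $\delta\in(0,1)$, and let $U\in\CC^{N\times N}$ be unitary with entries of modulus at most $1/\sqrt N$. If
\[
m\ge C_0\,\delta^{-2}\,T\log^3(2T/\delta)\log N,
\]
where $C_0$ is a universal constant, then $\sqrt{N/m}\,SU$ has the $(T,\delta)$-RIP with probability at least $1-1/N$.
\end{proposition}

\subsection{Concentration inequality}
In this subsection $\Psi\in\CC^{m\times N}$ is any fixed matrix, and $\zeta$ is as in \eqref{eq:factor}.

\begin{theorem}\label{thm:signs}
Let $\eps,\eta\in(0,1)$, let $\sE\subset\R^N$ consist of $p\ge1$ points, and let $q\ge\log(p/\eta)$ be an even integer. If $\Psi$ has the $(q^d,\,15^{-d}\eps)$-RIP, then
\[
\Pr\Bigl(\|\Psi D_\zeta x\|_2^2=(1\pm\eps)\|x\|_2^2\ \text{ for all }x\in\sE\Bigr)\ge1-\eta .
\]
\end{theorem}

The theorem follows from a moment bound, which we prove in Section~\ref{sec:moment}.

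\begin{proposition}\label{prop:moment}
Let $q\ge2$ be even. If $\Psi$ has the $(q^d,\delta)$-RIP, then for every $x\in\R^N$,
\[
\E\bigl(\|\Psi D_\zeta x\|_2^2-\|x\|_2^2\bigr)^q\ \le\ \bigl((2e)^d\,\delta\,\|x\|_2^2\bigr)^q .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
By Proposition~\ref{prop:moment} and Markov's inequality, a given nonzero $x$ fails with probability at most $(2e/15)^{dq}$. Since $2e^2<15$, this is at most $e^{-q}\le\eta/p$. Now sum over $x\in\sE$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We may assume $\eta+1/N<1$, since otherwise \eqref{eq:conclusion} is trivial. In particular $N\ge2$. Let $q$ be the least even integer with $q\ge\log(p/\eta)$. Apply Proposition~\ref{prop:rip} with $T=q^d$ and $\delta=15^{-d}\eps$, and then apply Theorem~\ref{thm:signs} conditionally on $S$. By \eqref{eq:factor}, we obtain \eqref{eq:conclusion} whenever
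\begin{equation}\label{eq:sharp}
m\ \ge\ C_0\,\eps^{-2}\,(225q)^d\,\log^3\bigl(2(15q)^d/\eps\bigr)\,\log N .
\end{equation}

It remains to see that \eqref{eq:m} implies \eqref{eq:sharp}. Put $L=\log(dp/\eta)$ and $\Lambda=\log(L^d/\eps)$. Since $p/\eta\ge N^2/(N-1)\ge4$, we have $L\ge\log(4d)$. Hence $q\le3L$, $L^{14}\ge90$ and $\Lambda\ge1/4$. It follows that
\[
(225q)^d\le675\Bigl(\frac{675}{\log(4d)}\Bigr)^{d-1}L^{2d-1}\le C_1L^{2d-1},
\]
where $C_1$ is universal because the fraction is less than $1$ for all large $d$. Also,
\[
\log^3\bigl(2(15q)^d/\eps\bigr)\le\log^3\bigl((90L)^d/\eps\bigr)\le(15\Lambda)^3\le4\cdot15^3\Lambda^4 .
\]
Thus $C=4\cdot15^3C_0C_1$ suffices.
\end{proof}

\section{Bounding the moment in Proposition~\ref{prop:moment}}\label{sec:moment}

\subsection{Proof ingredient}
\begin{lemma}\label{lem:polar}
Let $q\ge1$, and let $g$ be a real polynomial on $\R^n$ that is homogeneous of degree $2q$ and even in each variable. If $|g(t)|\le M\|t\|_2^{2q}$ for all $q$-sparse $t$, then $|g(t)|\le(2e)^qM\|t\|_2^{2q}$ for all $t\in\R^n$.
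\end{lemma}

\begin{proof}
Only even powers occur in $g$, so we can write
\[
g(t)=\sum_{i_1,\dots,i_q\in[n]}c(i_1,\dots,i_q)\,t_{i_1}^2\cdots t_{i_q}^2
\]
with $c$ symmetric in its arguments. Then $|g(t)|\le\max|c|\cdot\|t\|_2^{2q}$, and it suffices to bound the coefficients.

Fix $i_1,\dots,i_q$, not necessarily distinct. For $J\subseteq[q]$, let $t^J$ be the entrywise square root of $\sum_{j\in J}e_{i_j}$. This vector is $q$-sparse and $\|t^J\|_2^2=|J|$, so $|g(t^J)|\le Mq^q$. Moreover,
\[
\sum_{J\subseteq[q]}(-1)^{q-|J|}g(t^J)
=\sum_{J\subseteq[q]}(-1)^{q-|J|}\sum_{\pi:[q]\to J}c(i_{\pi(1)},\dots,i_{\pi(q)})
=q!\;c(i_1,\dots,i_q),
\]
because inclusion--exclusion cancels every map $\pi$ that is not onto $[q]$. Therefore $|c(i_1,\dots,i_q)|\le2^qMq^q/q!\le(2e)^qM$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moment}}
\begin{proof}
The function $f(x)=\E(\|\Psi D_\zeta x\|_2^2-\|x\|_2^2)^q$ is a real polynomial on $\R^N$, homogeneous of degree $2q$. For $0\le k\le d$, let $X_k$ be the set of vectors with at most $q$ nonzero slices in each of the modes $k+1,\dots,d$. We show by induction on $k$ that
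\begin{equation}\label{eq:induction}
|f(x)|\le(2e)^{kq}\,\delta^q\,\|x\|_2^{2q}\qquad\text{for all }x\in X_k .
\end{equation}
Since $X_d=\R^N$, the case $k=d$ is the proposition.

If $x\in X_0$, then $D_\zeta x$ is $q^d$-sparse and has the same norm as $x$. So \eqref{eq:induction} holds for $k=0$ by the RIP.

Now let $k\ge1$ and $0\ne x\in X_k$. Let $u_i$, $i\in I\subseteq[n_k]$, be the nonzero slices of $x$ in mode $k$, scaled to unit norm. They are orthonormal and $x$ lies in their span. Define
\[
g(t)=f\Bigl(\sum_{i\in I}t_iu_i\Bigr),\qquad t\in\R^I .
\]
Changing the sign of $t_i$ has the same effect on $D_\zeta\sum_jt_ju_j$ as changing the sign of $\xi_k(i)$, and the latter preserves the distribution of $\zeta$. Hence $g$ is even in each variable. If $t$ is $q$-sparse, then $\sum_it_iu_i$ has at most $q$ nonzero slices in mode $k$, and its support is contained in that of $x$. It therefore belongs to $X_{k-1}$, and the induction hypothesis gives $|g(t)|\le(2e)^{(k-1)q}\delta^q\|t\|_2^{2q}$. Lemma~\ref{lem:polar} now gives the bound in \eqref{eq:induction} on the whole span of the $u_i$, and in particular at $x$.
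\end{proof}

\section{Further discussion}\label{sec:discussion}
Neither of the following observations is needed for Theorem~\ref{thm:main}.

\subsection{Avoiding the RIP in degree at least two}
The RIP entered Section~\ref{sec:moment} only through the case $k=0$ of \eqref{eq:induction}, and the induction step is unchanged if the expectation defining $f$ is taken over $S$ as well. Let $x$ be a $T$-sparse unit vector, with $T=q^d$. Given $\zeta$, the quantity $\|\Phi x\|_2^2$ is an average of $m$ independent variables with values in $[0,T]$ and mean $1$. Bernstein's inequality therefore gives the case $k=0$ with $\delta=O(\sqrt{qT/m}+qT/m)$. As in the proof of Theorem~\ref{thm:signs}, it follows that $O(225^d\eps^{-2}q^{d+1})$ rows embed $\sE$ with probability at least $1-\eta$. This recovers the exponent of \cite{AK19,AKK20}, which is at most $2d-1$ when $d\ge2$.

\subsection{Other transforms and sampling schemes}
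Theorem~\ref{thm:signs} applies to every RIP matrix. For a unitary $U$ with entries bounded by $K/\sqrt N$, such as a Hadamard or cosine transform, the proof of Proposition~\ref{prop:rip} goes through with $K^2T$ in place of $T$ in the bounds. Rows may also be drawn without replacement when $m\le N$. Their independence is used only in the exponential moment \eqref{eq:mgf}, and sampling without replacement does not increase the expectation of a continuous convex function of the sample sum \cite[Theorem~4]{H63}.

\begin{thebibliography}{99}\small

\bibitem{AKK20} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{Proc.\ SODA}, 141--160, 2020.

\bibitem{AK19} T.~D. Ahle and J.~B.~T. Knudsen. Almost optimal tensor sketch. arXiv:1909.01821, 2019.

\bibitem{AC06} N.~Ailon and B.~Chazelle. Approximate nearest neighbors and the fast Johnson--Lindenstrauss transform. In \emph{Proc.\ STOC}, 557--563, 2006.

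\bibitem{BKW22} S.~Bamberger, F.~Krahmer and R.~Ward. Johnson--Lindenstrauss embeddings with Kronecker structure. \emph{SIAM J. Matrix Anal. Appl.} 43(4):1806--1850, 2022. Numbering as in arXiv:2106.13349.

\bibitem{BBK18} C.~Battaglino, G.~Ballard and T.~G. Kolda. A practical randomized CP tensor decomposition. \emph{SIAM J. Matrix Anal. Appl.} 39(2):876--901, 2018.

\bibitem{BT08} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18(5):1848--1869, 2008.

\bibitem{CGV13} M.~Cheraghchi, V.~Guruswami and A.~Velingker. Restricted isometry of Fourier matrices and list decodability of random linear codes. \emph{SIAM J. Comput.} 42(5):1888--1914, 2013.

\bibitem{HR16} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Proc.\ SODA}, 288--297, 2016. arXiv:1507.01768.

\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

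\bibitem{JKW21} R.~Jin, T.~G. Kolda and R.~Ward. Faster Johnson--Lindenstrauss transforms via Kronecker products. \emph{Inf. Inference} 10(4):1533--1562, 2021. arXiv:1909.04801.

\bibitem{JL84} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26:189--206, 1984.

\bibitem{KLP06} E.~de Klerk, M.~Laurent and P.~A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. \emph{Theoret. Comput. Sci.} 361(2--3):210--225, 2006.

\bibitem{KW11} F.~Krahmer and R.~Ward. New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property. \emph{SIAM J. Math. Anal.} 43(3):1269--1281, 2011.

\bibitem{MB20} O.~A. Malik and S.~Becker. Guarantees for the Kronecker fast Johnson--Lindenstrauss transform using a coherence and sampling argument. \emph{Linear Algebra Appl.} 602:120--137, 2020.

\bibitem{MO34} S.~Mazur and W.~Orlicz. Grundlegende Eigenschaften der polynomischen Operationen. \emph{Studia Math.} 5:50--68, 1934.

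\bibitem{RV08} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61(8):1025--1045, 2008.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:rip}}\label{app:rip}
We use Maurey's empirical method at dyadic scales, as in \cite{RV08,CGV13}, with a direct union bound over the scales, as in \cite{HR16}. Inequality \eqref{eq:single} is a self-normalized bound of the kind found in \cite{BT08}. We need Hoeffding's inequality \cite{H63} in this form: an average of $r$ independent variables with values in $[-a,a]$ differs from its mean by more than $s$ with probability at most $2e^{-rs^2/(2a^2)}$.

\begin{proof}
View vectors as functions on $[N]$, with operations taken pointwise. Let $\mu(h)$ be the average of $h$ over $[N]$, and $\mu_m(h)$ its average over the $m$ indices sampled by $S$. Put $\Delta=\mu_m-\mu$ and $\nu=\mu_m+\mu$. Set
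\[
\ell=\bigl\lceil\log_2(40\sqrt T/\delta)\bigr\rceil,\qquad
\theta=\frac{\delta}{730\,\ell},\qquad
\gamma_k=2^{-k}\sqrt T,\qquad r_k=12\,\ell\,4^k\qquad(0\le k\le\ell).
\]
For a suitable $C_0$, the hypothesis gives $m\ge60\,\theta^{-2}\ell\,T\log N$.

\medskip\noindent\emph{Step 1: one function.}
For real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. This follows from $\log(1+u)\ge u-u^2/2$ when $u\ge0$, and from $e^u\le1+u+u^2/2$ when $u\le0$. So for a fixed real function $h$ and $\lambda>0$, we get $\mu(e^{\lambda h-\lambda^2h^2/2})\le e^{\lambda\mu(h)+\lambda^2\mu(h^2)/2}$. By independence of the rows,
\begin{equation}\label{eq:mgf}
\E\exp\bigl(m\lambda\,\Delta(h)-m\lambda^2\,\nu(h^2)/2\bigr)\le1 .
\end{equation}
Apply Markov's inequality to this bound for $h$ and for $-h$. With probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:single}
|\Delta(h)|\le\frac{\tau}{\lambda m}+\frac\lambda2\,\nu(h^2).
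\end{equation}

\medskip\noindent\emph{Step 2: a union bound.}
Let $V=\{\pm\sqrt{TN}\,Ue_i:i\in[N]\}$, a set of $2N$ functions bounded in modulus by $\sqrt T$. Let $\sG_k$ consist of the functions $(|z|-\gamma_k)_+^2$, where $z$ is an average of $r_k$ elements of $V$, with repetition allowed. These functions take values in $[0,T]$, and $\sG_0=\{0\}$. The difference set $\sG_k-\sG_{k-1}$ has at most $(2N)^{2r_k}\le N^{4r_k}$ elements. Apply \eqref{eq:single} to each of them with $\lambda=\theta/\gamma_k^2$ and $\tau=5r_k\log N$, noting that $\tau/(\lambda m)=60\,\ell\,T\log N/(\theta m)\le\theta$. Outside an event of probability at most $\sum_{k=1}^{\ell}2N^{-r_k}\le1/N$,
\begin{equation}\label{eq:net}
|\Delta(h)|\le\theta\Bigl(1+\frac{\nu(h^2)}{2\gamma_k^2}\Bigr)
\qquad\text{for all }k\in[\ell]\text{ and }h\in\sG_k-\sG_{k-1}.
\end{equation}
Fix an $S$ for which \eqref{eq:net} holds.

\medskip\noindent\emph{Step 3: approximation.}
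Let $x\in\R^N$ be a $T$-sparse unit vector and put $y=\sqrt N\,Ux$. Then $\mu(|y|^2)=1$ and $\mu_m(|y|^2)=\|\sqrt{N/m}\,SUx\|_2^2$, so we must show that $\rho:=|\Delta(|y|^2)|$ is at most $\delta$.

Since $\|x\|_1\le\sqrt T$, the function $y$ lies in the convex hull of $V$. Let $z_k$ be an average of $r_k$ independent random elements of $V$ with mean $y$, and put $g_k=(|z_k|-\gamma_k)_+^2\in\sG_k$. From now on, $\E$ refers to these auxiliary choices. At any fixed coordinate, Hoeffding's inequality for the real and imaginary parts shows that $|z_k-y|\le\gamma_k$, except with probability at most $4e^{-r_k\gamma_k^2/(4T)}=4e^{-3\ell}$. When $|z_k-y|\le\gamma_k$, we have $|y|-2\gamma_k\le\sqrt{g_k}\le|y|$, and so $0\le|y|^2-g_k\le4\gamma_k|y|$. Otherwise $|y|^2$ and $g_k$ differ by at most $T$. Using $T\le4^\ell$ and $e^3>16$, we obtain pointwise
\[
\E\bigl(|y|^2-g_k\bigr)^2\le16\gamma_k^2|y|^2+4T^2e^{-3\ell}\le16\gamma_k^2\,w,
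\qquad\text{where }w=|y|^2+1 .
\]
Since $\gamma_{k-1}=2\gamma_k$ and $w\ge1$, this gives
\[
\E(g_k-g_{k-1})^2\le144\gamma_k^2\,w
\qquad\text{and}\qquad
\E\bigl||y|^2-g_\ell\bigr|\le4\gamma_\ell\,w .
\]
Apply $\Delta$ to the identity $|y|^2=(|y|^2-g_\ell)+\sum_{k=1}^\ell(g_k-g_{k-1})$. Bound the first term using $|\Delta(h)|\le\nu(|h|)$ and the others using \eqref{eq:net}, and take expectations. As $1\le\nu(w)\le4+\rho$ and $\gamma_\ell\le\delta/40$,
\[
\rho\le4\gamma_\ell\,\nu(w)+\ell\theta\bigl(1+72\,\nu(w)\bigr)
\le(4\gamma_\ell+73\,\ell\theta)\,\nu(w)\le\frac\delta5\,(4+\rho).
\]
Hence $\rho\le4\delta/(5-\delta)\le\delta$.
\end{proof}

\end{document}
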